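# THE LEAST CURVATURE OF AN EXACT PENALTY FUNCTION COMPUTED FROM DERIVATIVES AT ONE POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact penalty functions whose value at a point is computed from the derivatives of a nonlinear program at that point, up to order $r$, and whose maximum equals the optimal value. The programs have $m$ inequality constraints. They are scaled so that their derivatives of orders $2,\dots,r+2$ are at most one and a nondifferentiable penalty of weight one gives the optimal value.

We prove that the least worst-case Lipschitz constant for the gradient of such a function, within unit distance of a solution, grows like $(\log m)^{1/2^r}$. The upper bound is attained with exponentially weighted multipliers and depends neither on the number of variables nor on the constraint gradients. The lower bound holds even for nondegenerate concave programs in one variable. For a continuum of constraints, no countable family of continuous formulas of this kind gives every smooth concave program an exact penalty function with Lipschitz gradient.

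## I. Introduction.

A penalty function is called exact when one unconstrained optimization of it solves a constrained problem. The exact penalty functions of Zangwill [18] and Pietrzykowski [14] have corners. Bertsekas [3] showed that, apart from trivial cases, corners are unavoidable when the penalty is a sum of functions of the constraint values.

Hartman [10] sought a function which is exact, continuously differentiable, and free of the ill conditioning of ordinary penalty methods. He used

$$f(x)-(1/k)\sum_i\lambda_i[\exp(k\,g_i(x))-1],$$

which serves near a nondegenerate solution if $k$ is large enough and $\lambda$ is the optimal multiplier vector. Since that vector is unknown, he found it by iteration, and so gave up the single optimization.

Another course is to compute the multipliers from derivatives at the current point. Fletcher [7], [8] introduced this idea, and Glad and Polak [9] and Di Pillo and Grippo [5] obtained differentiable functions for inequality constraints. Later constructions include [1], [6] and [11]. All of these rest on linear independence of the active gradients or a related regularity condition.

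The ill conditioning of ordinary penalty methods comes from second derivatives which grow without bound. In this paper we ask how large the second derivatives must be if the iteration on the multipliers is to be avoided. We consider all formulas which use derivatives up to order $r$ at one point and reproduce the optimal value.

For suitably scaled programs with many constraints, Theorem 1 gives the answer to within a factor depending only on $r$. It is $(\log m)^{1/2}$ for first derivatives, $(\log m)^{1/4}$ for second derivatives, $(\log m)^{1/8}$ for third, and so on. Thus dependent gradients add nothing to the worst-case order, while the number of constraints always has an effect. Theorem 7 shows that for a continuum of constraints, continuous formulas fail even if a parameter is tuned to each program. We know of no earlier lower bound of this kind for penalty functions which use derivatives.

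The upper bound uses entropy smoothing, as in Nesterov [13]. The nearest lower bounds concern smooth approximations to the maximum of $m$ numbers (see Samakhoana and Grimmer [17]). They do not apply directly, because a penalty function need only be smooth in $x$, and not in the constraint values. Our lower bound borrows from prediction theory [4] the device of one expert for each sequence of outcomes. The use of martingales to test smoothness goes back to Pisier [15].

## II. The Method.

We consider the program

$$\text{(NLP)}\qquad\text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\quad x\in E^n. \tag{1}$$

A solution always means a global solution. Let $V(x)=\max(0,g_1(x),\dots,g_m(x))$. Write $D^jh$ for the array of $j$th partial derivatives of $h$ with respect to $x$, and $|\cdot|$ for the Euclidean norm of an array. Fix an integer $r\ge1$. The letters $c$ and $C$ denote positive constants which depend only on $r$ and may change from line to line.

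### a) Exact formulas and their curvature.

We call NLP *normalized* if the following hold.

A1. The functions $f$ and $g_i$ have $r+2$ continuous derivatives, and $|D^jf|\le1$, $|D^jg_i|\le1$ on $E^n$ for $2\le j\le r+2$.

A2. NLP has a solution, with value $f^*$, and $f(x)-V(x)\le f^*$ for all $x$.

If the derivatives in A1 are bounded and $f-\rho V$ is exact for some $\rho$, then scaling $f$ and $g$ normalizes the program. A solvable concave program satisfies A2 when it has optimal multipliers with sum at most one. No bound or independence condition is placed on the gradients.

A *formula of order $r$* is a real valued function $F$, not necessarily continuous, which assigns to each program the function

$$P(x)=F\big(x,\ (D^jf(x),D^jg_1(x),\dots,D^jg_m(x))_{0\le j\le r}\big). \tag{2}$$

The formula is *exact* if, for every normalized program, $P$ has maximum $f^*$ and attains it precisely at the solutions. The requirement on the value fixes the scale of $P$.

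The *curvature at radius $R$* is the least $\Gamma\le\infty$ such that, for every normalized program and every solution $x^*$, $P$ has a $\Gamma$-Lipschitz gradient on the ball $|x-x^*|<R$. The formula may depend on $n$, $m$, $r$ and $R$.

**Theorem 1.** There are positive constants $c_r$ and $C_r$, depending only on $r$, with the following property. Let $n,m\ge1$ and $0<R\le1$, and put

$$N=\log(m+1),\qquad K=R\,(N/R^2)^{1/2^r}. \tag{3}$$

i) If $K\ge1$, then (6) below is an exact formula of order $r$ whose curvature at radius $R$ is at most $C_rK$.

ii) If $K\ge C_r$, then every exact formula of order $r$ has curvature at radius $R$ at least $c_rK$. This remains true if exactness and the curvature bound are required only for normalized concave programs which have a unique solution, at which just one constraint is active, with nonzero gradient and positive multiplier.

For $R=1$ we have $K=N^{1/2^r}$. For $r=1$ we have $K=\sqrt N$, however small $R$ may be.

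### b) The penalty function.

Assume $K\ge1$. Put $h_0=f$ and $h_i=f-2g_i$. Let $\Delta$ be the simplex of vectors $p=(p_0,\dots,p_m)\ge0$ with sum one, and define

$$L(x,p)=\sum_{i=0}^m p_ih_i(x),\qquad Z(x)=\min_{p\in\Delta}L(x,p)=f(x)-2V(x).$$

Thus $L$ is the Lagrangian with multipliers $\lambda_i=2p_i$, and $|D^jL|\le3$ for $2\le j\le r+2$. The entropy $H(p)=-\sum p_i\log p_i$ lies between $0$ and $N$.

Define weights by

$$w_2=K^{-2},\qquad w_{j+1}=R^2w_j^2\quad(2\le j\le r). \tag{4}$$

Then $w_j\le K^{-2}\le1$ and $R^2w_j=(R/K)^{2^{j-1}}$. By (3), $w_{r+1}=1/N$. Let

$$W(x,p)=1+w_{r+1}H(p)+\sum_{j=2}^r w_j\big(9-|D^jL(x,p)|^2\big),\qquad \kappa=6K\sqrt W. \tag{5}$$

We have $1\le W\le9r$, so $6K\le\kappa\le CK$. Both $W$ and $\kappa$ are concave in $p$. The penalty function is

$$P(x)=\min_{p\in\Delta}\left\{L(x,p)+\frac{|\nabla_xL(x,p)|^2}{2\kappa(x,p)}\right\}. \tag{6}$$

This is a formula of order $r$. With constant $\kappa$, the minimization is essentially Fletcher's multiplier subproblem [8]. A coefficient which is affine in the multipliers occurs in the moving balls method [2]. Here it is the strict concavity of $\kappa$ which matters.

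The reason for (5) is as follows. The gradient of $P$ involves $D^2L$, which must not change abruptly as the minimizing $p$ moves. The term with $j=2$ prevents this. Differentiating that term brings in $D^3L$, which is restrained by the next and much smaller term. When the available derivatives run out, the entropy takes over.

### c) Exactness.

For $0\le\varepsilon\le R$ and $d\in E^n$, let

$$G_\varepsilon(x,d,p)=L(x,p)+\nabla_xL(x,p)\cdot d-\tfrac12\kappa(x,p)\,(|d|^2+\varepsilon^2). \tag{7}$$

For fixed $x$ this is continuous, concave in $d$, and convex in $p$. It tends to $-\infty$ as $|d|\to\infty$, uniformly on the compact set $\Delta$. A function with these properties has a saddlepoint [16, Theorem 37.6]. Put

$$P_\varepsilon(x)=\max_d\min_pG_\varepsilon=\min_p\max_dG_\varepsilon. \tag{8}$$

Then $P_0=P$ and $|P_\varepsilon-P|\le CK\varepsilon^2$.

**Lemma 2.** Formula (6) is exact. Moreover, if $x^*$ solves a normalized program, $|x-x^*|<R$, and $(d,p)$ is a saddlepoint in (8), then $|d|^2+\varepsilon^2\le CR^2$.

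**Proof.** By Taylor's theorem, the first two terms of (7) differ from $L(x+d,p)$ by at most $\frac32|d|^2$. Hence, for every $d$,

$$Z(x+d)-CK(|d|^2+\varepsilon^2)\ \le\ \min_pG_\varepsilon(x,d,p)\ \le\ Z(x+d)-\tfrac32K|d|^2. \tag{9}$$

By A2, $Z\le f^*-V$. So $Z$ has maximum $f^*$, attained precisely at the solutions.

Take $\varepsilon=0$. The right side of (9) gives $P\le f^*$, with equality only if the maximizing $d$ is zero and $Z(x)=f^*$. The left side with $d=0$ gives $P\ge Z$. This proves exactness.

For the last statement, use the left side of (9) with $x^*-x$ in place of $d$, and the right side at the saddlepoint. We get

$$f^*-CKR^2\le P_\varepsilon(x)\le f^*-\tfrac32K|d|^2.\qquad\square$$

When $r=1$, $\varepsilon=0$ and $d\ne0$, stationarity of (7) in $p$ reads

$$p_i=p_0\exp\big(k\,[g_i(x)+\nabla g_i(x)\cdot d]\big),\qquad k=\frac{4K\sqrt W}{3|d|^2}.$$

This is Hartman's exponential rule, applied to the linearized constraints, with $k$ determined by the point $x$.

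## III. Smoothness.

Fix a normalized program, a point $x$, and a $p\in\Delta$ with positive components. Let $u\in E^n$ be a unit vector and let $\pi\in E^{m+1}$ have sum zero. A prime denotes differentiation in $x$ along $u$, and a dot denotes differentiation in $p$ along $\pi$. Put $\ell=\sum\pi_ih_i$, and define $S\ge0$ by

$$S^2=\dot W^2+w_{r+1}\Big(\sum_i|\pi_i|\Big)^2+\sum_{j=2}^rw_j|D^j\ell|^2. \tag{10}$$

**Lemma 3.** We have

$$|\kappa'|+|\kappa''|\le C/K,\qquad -\ddot\kappa\ge cKS^2,\qquad |D^2\ell|+|\dot\kappa|+R\,|\dot\kappa'|\le CKS.$$

**Proof.** A1 and $w_j\le K^{-2}$ give $|W'|+|W''|\le CK^{-2}$. Since $W\ge1$, the first estimate follows.

By the Cauchy–Schwarz inequality, $-\ddot H=\sum\pi_i^2/p_i\ge(\sum|\pi_i|)^2$. Also

$$-\ddot W=-w_{r+1}\ddot H+2\sum_{j=2}^rw_j|D^j\ell|^2,\qquad -\ddot\kappa=\frac{3K(-\ddot W)}{W^{1/2}}+\frac{3K\dot W^2}{2W^{3/2}}.$$

Since $W\le9r$, the second estimate follows.

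Next,

$$\sqrt{w_j}\,|D^j\ell|\le3S\qquad(2\le j\le r+1). \tag{11}$$

For $j\le r$ this is immediate from (10). For $j=r+1$ it follows from $|D^{r+1}\ell|\le3\sum|\pi_i|$. Taking $j=2$ gives $|D^2\ell|\le3KS$. We also have $|\dot\kappa|\le3K|\dot W|\le3KS$.

The entropy does not depend on $x$, so

$$|\dot W'|\le6\sum_{j=2}^rw_j\big(|D^j\ell|+|D^{j+1}\ell|\big).$$

Here $w_j\le\sqrt{w_j}$, and $w_j=\sqrt{w_{j+1}}/R$ by (4). Thus (11) gives $|\dot W'|\le CS/R$. Finally,

$$\dot\kappa'=3K\dot W'W^{-1/2}-\tfrac32K\dot WW'W^{-3/2},$$

so $|\dot\kappa'|\le CKS/R$. $\square$

**Lemma 4.** If $x^*$ solves a normalized program, then $P$ has a $CK$-Lipschitz gradient on $|x-x^*|<R$.

**Proof.** Let $0<\varepsilon\le R$, let $x$ lie in the ball, and let $(d,p)$ be a saddlepoint in (8). Put $s=(|d|^2+\varepsilon^2)^{1/2}$. By Lemma 2, $0<s\le CR$.

Every component of $p$ is positive. Otherwise, moving a fraction $t$ toward the center of $\Delta$ would raise $H$ by an amount of order $t\log(1/t)$, while all other terms change by $O(t)$. This would lower $G_\varepsilon$.

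Thus $G_\varepsilon$ is twice continuously differentiable near the saddlepoint, with $p$ restricted to the affine hull of $\Delta$. Its Hessian in $d$ is negative definite, and its Hessian in $p$ is positive definite by Lemma 3. Hence its Hessian in $(d,p)$ is nonsingular.

The implicit function theorem now gives a stationary point $(d,p)$ which is a continuously differentiable function of $x$. By concavity and convexity it is a saddlepoint. It follows that $\nabla P_\varepsilon=\nabla_xG_\varepsilon$, and that $P_\varepsilon$ is twice continuously differentiable.

Let $\Theta(e,\pi)$ be the second derivative of $G_\varepsilon(x+tu,d+te,p+t\pi)$ at $t=0$. Let $(e^*,\pi^*)$ be the derivative of the saddlepoint along $u$. Differentiating the stationarity equations shows that $(e^*,\pi^*)$ is stationary for $\Theta$ and that $P_\varepsilon''=\Theta(e^*,\pi^*)$. Since $\Theta$ is concave in $e$ and convex in $\pi$,

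$$\Theta(-u,\pi^*)\le P_\varepsilon''\le\Theta(e^*,0). \tag{12}$$

Direct differentiation gives

$$\Theta(e,0)=D^2L[u,u]+D^3L[u,u,d]+2D^2L[u,e]-\tfrac12\kappa''s^2-2\kappa'\,d\cdot e-\kappa|e|^2, \tag{13}$$

$$\Theta(e,\pi)=\Theta(e,0)+2\nabla\ell\cdot(u+e)+2D^2\ell[u,d]-2\dot\kappa\,d\cdot e-\dot\kappa's^2-\tfrac12\ddot\kappa s^2. \tag{14}$$

In (13), the terms before the last have total magnitude at most $C(1+|e|)$. Hence $\Theta(e,0)\le C$ for all $e$, and $\Theta(-u,0)\ge-CK$.

In (14), the choice $e=-u$ removes the only term which contains first derivatives of the data. Lemma 3 and $s\le CR$ then give

$$\Theta(-u,\pi)\ge-CK-CK(Ss)+cK(Ss)^2.$$

Minimizing over the number $Ss$ bounds this below by a constant multiple of $-K$. By (12), $|P_\varepsilon''|\le CK$ for every unit vector $u$.

The functions $P_\varepsilon$ therefore have $CK$-Lipschitz gradients on the ball, and they converge uniformly to $P$. Hence their gradients converge locally uniformly, and the limit $\nabla P$ has the same Lipschitz constant. $\square$

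Lemmas 2 and 4 prove part i) of Theorem 1.

## IV. The Lower Bound.

At a point $x_t\in E^1$, a formula of order $r$ cannot detect the addition of a multiple of $(x-x_t)^{r+1}$ to a constraint. We let $x_t$ follow a fair random walk and alter the program in this way after every step. If the curvature is small, the expected value of $P$ can fall only a little.

There will be one constraint for each possible path, altered as though that path were known in advance. The constraint which belongs to the actual path will lower the optimal value by a large amount. The difficulty is to arrange this while A1 remains true.

### a) Chains of polynomials.

For a polynomial $q$ of degree at most $r+1$, let $\|q\|$ be the maximum of $|q^{(j)}(x)|$ over $0\le j\le r+1$ and $|x|\le2$. For a probability measure $\mu$ on $[-1,1]$ and $j\le r+1$, put

$$\phi_j[\mu](x)=\int\frac{(x-y)^j}{j!}\,d\mu(y).$$

Then $\|\phi_j[\mu]\|\le\max_i3^i/i!<5$.

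A *schedule* is a list of step lengths $a_1,\dots,a_T$. A starting point $x_0$ and signs $\omega\in\{-1,1\}^T$ determine the path $x_t=x_{t-1}+\omega_ta_t$. Probabilities refer to independent fair signs. The *span* of a path is the smallest interval containing it.

A *chain* on a path is a sequence of polynomials of the form

$$q_t(x)=\sum_{0\le i<t}\theta_i(x-x_i)^{r+1},\qquad t=0,\dots,T+1. \tag{15}$$

The numbers $\theta_i$ may depend on the whole path. The *output* of the chain is $q_{T+1}$, and its *size* is $\max_t\|q_t\|$.

A chain on a piece of a path extends to the whole path by taking the other coefficients to be zero. Suppose we add chains on pieces which have no step in common. Then each polynomial of the sum consists of some of their outputs, plus at most one further polynomial from one of the chains.

**Lemma 5.** Let $2\le j\le r+1$ and $0<\delta\le1$. There is a schedule with

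$$T\le C\delta^{\,2-2^{r+2-j}},\qquad\sum a_t^2\le\delta^2/16,$$

and a set of *good* sign sequences of probability at least $7/8$, with the following properties. For good signs and any starting point,

i) the path stays within $\delta$ of its starting point;

ii) if the path lies in $[-1,1]$, it carries a chain of size at most $C$ with output $\phi_j[\mu]$, where $\mu$ is a probability measure on its span.

**Proof.** We use downward induction on $j$. For $j=r+1$, take no steps and let $q_1=(x-x_0)^{r+1}/(r+1)!$.

Suppose $1\le j\le r$ and the lemma holds for $j+1$. (The case $j=1$ of the following construction is needed in Lemma 6.) For $0<\eta\le1$, a *round* consists of the schedule for $j+1$ with $\delta=\eta$, then one step of length $4\eta$, and then a second copy of that schedule. The round is good if the signs in both copies are good. Rounds have three properties.

R1. A round has at most $C\eta^{\,2-2^{r+1-j}}$ steps, whose squares sum to at most $17\eta^2$.

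R2. Among $B\ge64$ successive rounds, at least half are good, except with probability at most $1/16$.

R3. A good round lying in $[-1,1]$ carries a chain of size at most $C$ with output $\eta\,\phi_j[\mu]$, where $\mu$ is a probability measure on its span.

R1 follows from the induction hypothesis. For R2, the rounds are good independently, each with probability at least $(7/8)^2>3/4$. Chebyshev's inequality bounds the exceptional probability by $4/B$.

For R3, the first copy stays within $2\eta$ of its endpoint, and the second stays within $\eta$ of its starting point. Their spans are therefore at least $\eta$ apart. Subtract their chains. The output is

$$\phi_{j+1}[\mu_1]-\phi_{j+1}[\mu_2]=\iint\left(\int_{y_1}^{y_2}\frac{(x-y)^j}{j!}\,dy\right)d\mu_1(y_1)\,d\mu_2(y_2). \tag{16}$$

Here $y_2-y_1$ has constant sign and magnitude at least $\eta$. So (16) equals $b\,\phi_j[\mu]$, where $|b|\ge\eta$ and $\mu$ is a probability measure on the span of the round. Multiplying the chain by $\eta/b$ proves R3.

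Now let $j\ge2$. Take $B=\lceil272/\delta^2\rceil$ successive rounds with $\eta=1/B$. By R1, the squared steps sum to at most $17/B\le\delta^2/16$. The number of steps is at most

$$CB^{\,2^{r+1-j}-1}\le C\delta^{\,2-2^{r+2-j}}.$$

Call the signs good if i) holds and the number $B'$ of good rounds is at least $B/2$. By Kolmogorov's maximal inequality, i) fails with probability at most $\sum a_t^2/\delta^2\le1/16$. Together with R2, this shows that good signs have probability at least $7/8$.

Add the chains of the good rounds and multiply by $B/B'\le2$. The output is $\phi_j[\mu]$, where $\mu$ is the average of their measures. At any time, the completed rounds contribute norm at most $5$, and the round in progress contributes at most twice the constant in R3. This proves ii). There are fewer than $r$ induction steps, so all constants depend only on $r$. $\square$

### b) One constraint for each path.

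**Lemma 6.** Let $B\ge64$ be an integer, let $0<R\le1$, and put $I=[-7R/8,7R/8]$. There are an integer

$$T\le CR^2(\sqrt B/R)^{2^r}$$

and a finite family $\mathcal Q$ of $2^T$-tuples $Q=(Q_i)$ of polynomials, containing the zero tuple, with the following properties.

i) Each entry $Q_i$ is the sum of an affine function of norm at most $R\sqrt B$ and a polynomial of degree at most $r+1$ and norm at most $C$.

ii) Let $\alpha>0$ and $\beta,\Gamma\ge0$. Suppose real functions $P_Q$ on $I$, for $Q\in\mathcal Q$, satisfy:

- B1. $P_Q(x)=P_{\bar Q}(x)$ whenever $Q-\bar Q$ and its first $r$ derivatives vanish at $x$.
- B2. $P_Q(x+a)+P_Q(x-a)-2P_Q(x)\ge-\Gamma a^2$ whenever $x\pm a\in I$.
- B3. $P_Q(0)=0$ for $Q=0$, and $P_Q\le\beta-\frac\alpha2\max_iQ_i(0)$ on $I$ whenever this maximum is nonnegative.

Then

$$\Gamma\ge\frac{\alpha\sqrt B}{604}-\frac{2\beta}{R^2}.$$

**Proof.** Start at $x_0=0$ with one step of length $R/2$. Follow it by $B$ rounds with $j=1$ and $\eta=R/(66\sqrt B)$. By R1, the total number $T$ of steps has the stated bound. The squares of the steps after the first sum to at most $17B\eta^2\le R^2/256$. In particular, each of these steps is at most $R/16$.

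Call $\omega$ good if at least half the rounds are good and $|x_t-x_1|\le R/4$ for all $t\ge1$. By R2 and Kolmogorov's inequality, this has probability at least $7/8$.

For good $\omega$, add the chains given by R3 for the good rounds, and multiply by $-\omega_1$. Call the result $(q_t^\omega)$. Each measure involved is carried by points $y$ with $\omega_1y\ge R/4$, and $\phi_1[\mu](0)=-\int y\,d\mu$. Hence

$$q_{T+1}^\omega(0)\ge\frac B2\cdot\eta\cdot\frac R4=\frac{\sqrt B\,R^2}{528}. \tag{17}$$

The completed rounds contribute to $q_t^\omega$ an affine function of norm at most $5B\eta\le R\sqrt B$. The round in progress contributes norm at most $C$. For $\omega$ which are not good, let all $q_t^\omega$ be zero.

Now let $\sigma$ be a random sign sequence, and let $x_t$ be its path. For each $\omega$, let $\tau(\omega)$ be the first index at which $\omega$ and $\sigma$ differ, with $\tau(\sigma)=T+1$. Define tuples indexed by $\omega$:

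$$Q^t_\omega=q^\omega_{\min(t,\tau(\omega))},\qquad t=0,\dots,T+1.$$

Let $\mathcal Q$ consist of all these tuples, for all $\sigma$. Then $Q^0=0$ and i) holds.

The tuple $Q^t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. An entry of $Q^{t+1}-Q^t$ can be nonzero only if $\tau(\omega)>t$. In that case the paths of $\omega$ and $\sigma$ agree through time $t$, so the entry is a multiple of $(x-x_t)^{r+1}$. By B1,

$$P_{Q^{t+1}}(x_t)=P_{Q^t}(x_t)\qquad\text{if }x_t\in I. \tag{18}$$

Let $\zeta$ be the first $t$ with $|x_t|>3R/4$, or $T$ if there is none. For $t\le\zeta$ put $Y_t=P_{Q^t}(x_t)$. For $t\ge1$, the event $t\le\zeta$ is determined by the first $t-1$ signs. On this event both points $x_{t-1}\pm a_t$ lie in $I$, so B2 and (18) give

$$\mathbb E[Y_t\mid\sigma_1,\dots,\sigma_{t-1}]\ \ge\ P_{Q^t}(x_{t-1})-\tfrac12\Gamma a_t^2\ =\ Y_{t-1}-\tfrac12\Gamma a_t^2.$$

Since $Y_0=0$ and $\sum a_t^2\le R^2$, summing gives $\mathbb E\,Y_\zeta\ge-\Gamma R^2/2$.

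On the other hand, $Y_\zeta=P_{Q^{\zeta+1}}(x_\zeta)$ by (18). The entry of $Q^{\zeta+1}$ with index $\sigma$ is $q^\sigma_{\zeta+1}$. If $\sigma$ is not good, this entry is zero. If $\sigma$ is good, then $\zeta=T$ and (17) applies. Thus B3 gives

$$\mathbb E\,Y_\zeta\le\beta-\frac\alpha2\cdot\frac78\cdot\frac{\sqrt B\,R^2}{528}.$$

Comparing the two bounds proves ii). $\square$

### c) Proof of part ii) of Theorem 1.

First let $n=1$, and suppose an exact formula has finite curvature $\Gamma$.

By (3), $N=R^2(K/R)^{2^r}$. Take $B=\lfloor c^2K^2\rfloor$, with $c$ so small that the bound on $T$ in Lemma 6 is at most $N/2$. If $C_r$ is large enough, then $B\ge64$ and $2^T\le\sqrt{m+1}\le m$. Pad each tuple with zero polynomials so that it has $m$ entries.

Fix an infinitely differentiable function $\chi$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write each entry as $Q_i=A_i+q_i$ according to Lemma 6 i), with $A_i$ affine, taking $A_i=q_i=0$ when $Q_i=0$. Choose $\alpha>0$, depending only on $r$, so that the derivatives of $\alpha\chi q_i$ of orders $2,\dots,r+2$ are at most $1/4$ in magnitude.

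Given $\beta>0$, choose $\gamma_1=0$ and $\gamma_2,\dots,\gamma_m\in(0,\beta)$ so that, for each $Q\in\mathcal Q$, the numbers $\alpha Q_i(0)-\gamma_i$ are distinct. This is possible because $\mathcal Q$ is finite. To each $Q$ associate the program

$$\text{maximize }\tfrac12Mx\quad\text{subject to}\quad g_i(x)=Mx+\tfrac14x^2+\alpha(A_i+\chi q_i)(x)-\gamma_i\le0, \tag{19}$$

with the same large $M$ for all $Q$. It satisfies A1. It is a concave program, since $g_i''\ge1/4$.

For large $M$ we have $g_i(-1)<0<g_i(1)$. So $g_i$ has exactly one zero $\xi_i$ in $(-1,1)$, and the unique solution is $\min_i\xi_i$. As $M\to\infty$,

$$\xi_i\to0,\qquad M\xi_i\to\gamma_i-\alpha Q_i(0),\qquad g_i'(\xi_i)/M\to1.$$

Hence, for $M$ large enough, all of the finitely many programs (19) have the following properties.

1. Exactly one constraint is active at the solution, and its multiplier is close to $1/2$. In particular A2 holds.
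2. The solution lies in $(-R/8,R/8)$, so every point of $I$ is at distance less than $R$ from it.
3. The optimal value is at most $\beta-\frac\alpha2\max_iQ_i(0)$. For $Q=0$, the solution and the optimal value are both zero.

Let $P_Q$ be the function which the formula assigns to (19). Condition B1 holds because the formula has order $r$ and $\chi=1$ near $I$. Condition B2 follows from property 2. Condition B3 follows from property 3 and exactness. Applying Lemma 6 and letting $\beta\to0$, we obtain

$$\Gamma\ge\alpha\sqrt B/604\ge c_rK.$$

For $n>1$, use (19) in the first coordinate. Subtract from the objective $1/(2\sqrt n)$ times the sum of squares of the other coordinates. The programs remain normalized, and the same argument applies on the first coordinate axis. $\square$

## V. Infinitely Many Constraints.

Theorem 1 concerns a single formula which must serve a whole class of programs. In practice one has a sequence of formulas, indexed by a penalty parameter, and chooses among them for the program at hand. We now show that this freedom does not suffice for a continuum of constraints.

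Consider the functions $v(x,y)$ on $E^1\times[0,1]$ whose $x$-derivatives of all orders $j\ge0$ are bounded and uniformly continuous. With the seminorms $\sup|\partial_x^jv|$, they form a complete metrizable space. Let $U$ be the open subset on which $\sup|\partial_x^jv|<1/10$ for $j=0,1,2$. For $v\in U$, consider

$$\text{maximize }x\quad\text{subject to}\quad g(x,y)=x+\tfrac14x^2+v(x,y)\le0\quad\text{for all }y\in[0,1]. \tag{20}$$

This is a concave program. We have $g(-1/5,y)<0<g(1/5,y)$, and $1/2\le\partial_xg\le2$ for $|x|\le1/5$. So it has a unique solution $x^*(v)$, which lies in $(-1/5,1/5)$ and is continuous in $v$. The optimal value is also $x^*(v)$.

A *continuous formula of order $r$* computes $P(x)$ from $x$ and the functions $\partial_x^jg(x,\cdot)$, $0\le j\le r$. It is required to be continuous when these functions are given the uniform norm.

**Theorem 7.** Let $F_1,F_2,\dots$ be continuous formulas, each of some finite order. For all $v\in U$ outside a set of first category, and hence for a dense set of $v$, no $F_k$ produces a function which has both

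i) a local maximum at $x^*(v)$ equal to the optimal value, and

ii) a Lipschitz derivative in a neighborhood of $x^*(v)$.

**Proof.** Write $P^{k,v}$ for the function produced by $F_k$. For positive integers $k$ and $l$, let $U_{k,l}$ be the set of $v\in U$ such that, on the interval $|x-x^*(v)|<1/l$,

- $P^{k,v}\le x^*(v)$, with equality at $x^*(v)$, and
- $P^{k,v}$ satisfies the second difference inequality of B2 with $\Gamma=l$.

Every $v$ for which some $F_k$ satisfies i) and ii) lies in one of these sets. By continuity they are closed in $U$. By Baire's theorem, it suffices to show that they have no interior points.

Suppose $v$ is interior to $U_{k,l}$. Let $r\ge1$ be an order for $F_k$, let $\bar x=x^*(v)$, and let $\bar y$ be an index active at $\bar x$. Choose a continuous map $\psi$ of $[0,1]$ onto itself which is close to the identity and equals $\bar y$ on an interval $J$ of positive length. Replacing $v(x,y)$ by $v(x,\psi(y))$ leaves the feasible region unchanged and keeps $v$ interior to $U_{k,l}$. We may therefore assume that $g(\bar x,y)=0$ for all $y\in J$.

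Given $B\ge64$, take $R=\min(B^{-1/2},1/(2l))$ and the family $\mathcal Q$ of Lemma 6. All entries of its tuples have norm at most $C$, independently of $B$. Choose $2^T$ continuous functions $b_i\ge0$ with disjoint supports in $J$, each with maximum one. Put

$$v_Q(x,y)=v(x,y)+\alpha\sum_ib_i(y)\,(\chi Q_i)(x-\bar x).$$

Each seminorm of $v_Q-v$ is at most $\alpha$ times a constant independent of $B$. So we can fix $\alpha>0$, independently of $B$, such that every $v_Q$ lies in $U_{k,l}$ and satisfies $|x^*(v_Q)-\bar x|<1/(2l)$.

The functions $P_Q(x)=P^{k,v_Q}(\bar x+x)-\bar x$ then satisfy B1 and B2 on $I$, with $\Gamma=l$. Also $P_Q(0)=0$ for $Q=0$.

Suppose $Q_i(0)\ge0$, and take $y$ with $b_i(y)=1$. The corresponding perturbed constraint has value $\alpha Q_i(0)$ at $\bar x$, and its slope lies between $1/2$ and $2$ on $[-1/5,1/5]$. Hence, on $I$,

$$P_Q\le x^*(v_Q)-\bar x\le-\tfrac\alpha2Q_i(0).$$

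This is B3 with $\beta=0$. Lemma 6 gives $l\ge\alpha\sqrt B/604$, which is false for large $B$. $\square$

## VI. Conclusions and Extensions.

For normalized programs with finitely many constraints, exactness and smoothness can be had together without an outer iteration on the multipliers. Within unit distance of a solution, the least worst-case curvature grows like $(\log m)^{1/2^r}$. Each further order of derivatives halves the exponent, and no finite order removes it.

This cost comes from using information at only one point. The Moreau envelope [12], $\max_z\{Z(z)-3|z-x|^2\}$, is exact and has curvature at most $6$ for every $m$. Evaluating it, however, requires an optimization involving the original functions.

Auxiliary variables do not avoid the lower bound. Suppose $\Psi(x,z)$ is computed from $z$ and the data in (2), and that $P(x)=\sup_z\Psi(x,z)$ is exact. Section IV used smoothness only through B2, and that inequality is preserved by suprema. So part ii) of Theorem 1 also applies to any Lipschitz constant for $\nabla_x\Psi$ which is uniform in $z$.

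Several questions remain. We have measured the largest curvature, and not the ratio of largest to smallest curvature. Our lower bounds do not cover formulas which evaluate the data at several points. Theorem 7 does not settle the case in which the constraints depend smoothly on the index $y$. Finally, each evaluation of (6) requires a convex minimization over a simplex, and its gradient involves derivatives of order $r+1$. We have made no computational tests of it.
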